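# Spurious Factors with Genuine Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what the first differences of spurious factors estimate. In a large panel with integrated idiosyncratic terms, they estimate the genuine common shocks, provided that the strength of those shocks exceeds a threshold, which we find exactly. The threshold is far below the strength needed for consistency in levels. Hence principal components can converge to deterministic cosines and still agree perfectly, after differencing, with the factors extracted from the differenced data. The recommended comparison of levels with differences then detects nothing. We derive the asymptotic law of the canonical correlations used in that comparison, and we repair it. An eigenvalue ratio supplies a cutoff under which the probabilities of a false alarm and of a missed one both vanish.

KEY WORDS: Spurious factors, principal components, weak factors, canonical correlations, power method.

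## 1 Introduction

A researcher who has extracted principal components from the levels of a nonstationary panel needs to know whether to believe them. They are consistent when the idiosyncratic terms are stationary (Bai, 2004). When those terms have unit roots, Onatski and Wang (2018, 2021), OW hereafter, show that the components may be mere cosine waves. OW advise differencing the estimated factors and comparing the result with the factors estimated from the differenced data. A smallest canonical correlation below a number such as 0.5 indicates a problem.[^1]

OW claim only that a mismatch is bad news. A user of the check will naturally also take a match as good news. This presumes that the differences of a spurious factor are themselves spurious. We show that they typically are not, as soon as the data contain common shocks.

Consider $n$ series observed over $T$ periods, with one integrated factor and independent integrated idiosyncratic terms. Let $\ell$ be the sum of the squared loadings and let $K=\min\{n,T\}$. Principal components analysis (PCA) in levels is inconsistent whenever $\ell/n$ is bounded, and returns cosines when $\ell/n\to0$. Nevertheless, the correlation in OW's check tends to one as soon as $\ell/n\gg K^{-1/2}$, and this rate is sharp. In particular, the check is passed with probability approaching one in the very model for which OW prove inconsistency (their Proposition 3).

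Our results allow several factors of unequal strength, serial and cross-sectional dependence, and any relative growth of $n$ and $T$. In general, the quality of the estimates in levels depends on the trace of the idiosyncratic long-run covariance matrix. The quality of their differences depends on its Frobenius norm and on the trace divided by $\sqrt T$. Both are of smaller order than the trace.

The correlation is still informative, but its distance from one must be measured on the right scale. We show that the scree plot of the differenced data provides that scale.

The closest earlier work is OW, whose published version allows cross-sectional dependence. Antognini and Sohl-Dickstein (2018) also obtain the cosines, and Zhang et al. (2018) study the fluctuations of the leading eigenvalues. He and Zhang (2023) detect spurious models from the decay of the eigenvalues. Bai and Ng (2004) and Hamilton et al. (2026) avoid the problem by transforming the data before PCA. Ammon et al. (2026) compare levels with differences for long-memory factors, assuming stationary idiosyncratic terms. To our knowledge, none of these papers determines what the differenced level estimates converge to when the level estimates are inconsistent.

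Section 2 states the model and the main theorems. Section 3 repairs the check and draws consequences for vector autoregressions. Section 4 concludes, and the Appendix contains the proofs.

[^1]: Numbered statements and tables of OW refer to the 2018 version. The published version keeps the recommendation. We recall that it also derives a theoretical cutoff, which we have not been able to compare with ours. Our negative statements concern fixed cutoffs.

## 2 Setting and main results

The data form an $n\times T$ matrix

$$Y=\Lambda F'+X, \tag{1}$$

where $\Lambda$ is $n\times r$. The idiosyncratic terms and the factors have arbitrary initial values and evolve as

$$X_{t+1}-X_t=A\eta_t,\qquad F_{t+1}-F_t=f_t. \tag{2}$$

Here $A$ is $n\times m$. Each of the $m+r$ components of $\eta_t$ and $f_t$ is a linear process $\sum_{s\ge0}\psi_{is}\xi_{i,t-s}$ with its own innovations. The number $r$ and the filters of the factors are fixed. The matrices $A$ and $\Lambda$ are deterministic and may change with $n$ and $T$, which tend to infinity at arbitrary rates.

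We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $P[\cdot]$ for the orthogonal projector on a column space. Let $M$ be the $T\times T$ demeaning matrix and $D$ the $(T-1)\times T$ differencing matrix. Put

$$f=DF,\qquad \varepsilon=XD',\qquad W=A'A,\qquad L=\Lambda'\Lambda .$$

The eigenvalues $\ell_1\ge\dots\ge\ell_r>0$ of $L$ are the strengths of the factors.

**Assumption A1.** *The $\xi_{it}$ are independent, with zero means, unit variances and uniformly bounded fourth moments.*

**Assumption A2.** *There are constants $B,b>0$ such that $\sum_s(1+s)|\psi_{is}|\le B$ and $|\sum_s\psi_{is}|\ge b$ for all $i$. The factors are scaled so that their filters sum to one.*

**Assumption A3.** *$\|W\|/\|W\|_F\to0$.*

**Assumption A4.** *$\ell_1=O(\operatorname{tr}W)$, $\|W\|=o(\ell_r)$ and $\|\varepsilon\|^2=o_P(T\ell_r)$.*

A1 and A2 are OW's assumptions. A3 holds in their case $A=I_n$, and also permits unbounded idiosyncratic eigenvalues. A4 says that the factors are at most pervasive, and that they dominate the noise in the differenced data. For independent Gaussian random walks, $\|\varepsilon\|^2=O_P(n+T)$, so A4 holds when $n/K\ll\ell_r\le\ell_1=O(n)$.

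Let $\Sigma$ and $\Omega$ be the covariance and long-run covariance matrices of $A\eta_t$. Our results involve two scales,

$$\gamma=\operatorname{tr}\Omega,\qquad \theta=\left(\operatorname{tr}(\Sigma\Omega)+\gamma^2/T\right)^{1/2}. \tag{3}$$

Under A1–A3, $\theta/\gamma\to0$. For independent standard random walks, $\gamma=n$ and $\theta=n(1/n+1/T)^{1/2}$. By A3 and Lemma 5(iii) below, the last two conditions in A4 hold automatically if $\ell_r/\theta$ is bounded away from zero.

PCA in levels and in differences uses the matrices

$$S=MY'YM\quad\text{and}\quad G=DY'YD',$$

with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and $\mu_1\ge\mu_2\ge\dots$, respectively. Fix $k\ge r$. Let $\hat F=[\hat F_1,\dots,\hat F_k]$ hold the first $k$ orthonormal eigenvectors of $S$, and let $\hat\Lambda=Y\hat F$. Let $\hat f$ hold the first $r$ orthonormal eigenvectors of $G$. Canonical correlations are cosines of principal angles between column spaces. The cosine vectors $v_j$ have entries $v_{jt}=-\sqrt{2/T}\cos[\pi j(t-1/2)/T]$.

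We first show that estimation in levels fails throughout this model.

**Theorem 1.** *Suppose that A1–A4 hold.*

*(i) The largest canonical correlation $\tau$ between $\hat F$ and $MF$ satisfies $(1-\tau^2)^{-1}=O_P(1)$.*

*(ii) If $\ell_1/\gamma\to0$, then $|\hat F_j'v_j|\xrightarrow{P}1$ and $\lambda_j/\lambda_1\xrightarrow{P}j^{-2}$ for $j\le k$. Moreover, $\|P[\hat\Lambda]P[\Lambda]\|\xrightarrow{P}0$.*

OW's Proposition 3 shows that, for $r=k=1$, a non-vanishing error occurs with some positive probability. Part (i) raises that probability arbitrarily close to one, and applies to all combinations of the factors and of the components. The cosine limit in part (ii) is OW's phenomenon. We include it to have it under the present assumptions.

Now let $\rho_1\ge\dots\ge\rho_r$ be the canonical correlations between $D\hat F$ and $\hat f$. When $k=r$, $\rho_r^2$ is OW's statistic. Let $H$ be the $(T-1)\times k$ matrix whose $t$-th row is $-1/T$ times the sum of the first $t$ rows of $\hat F$. Put $Z=f'P[H]f$ and $V=\operatorname{Var}(f_t)$. Let $x_1\ge\dots\ge x_r$ be the eigenvalues of

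$$\theta^{-2}\,V^{1/2}LZLV^{1/2}.$$

**Theorem 2.** *Suppose that A1–A4 hold, and let $j\le r$.*

*(i) Both $Z$ and $Z^{-1}$ are $O_P(1)$, and*

$$\rho_j^2=\frac{x_j}{1+x_j}+o_P(1),\qquad (1-\rho_r^2)(1+x_r)\xrightarrow{P}1 .$$

*(ii) $\rho_j\xrightarrow{P}1$ if and only if $\ell_j/\theta\to\infty$, and $\rho_j\xrightarrow{P}0$ if and only if $\ell_j/\theta\to0$. The same holds for the canonical correlations between $D\hat F$ and the true differences $f$.*

*(iii) If $\ell_1/\gamma\to0$, then $Z$ converges in distribution to a Wishart matrix with $k$ degrees of freedom and scale $I_r$.*

The limit of $Z$ for pervasive factors is given in (16). Since $\theta/\gamma\to0$, there is always a range $\theta\ll\ell_r\le\ell_1\ll\gamma$. In that range the estimated factors converge to deterministic functions, while their differences span the true differences. Table 1 summarizes the simplest case.

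| Strength | $\hat F_1$ | $D\hat F_1$ | Limit of $\rho_1$ |
|---|---|---|---|
| $K^{-1}\ll \ell_1/n\ll K^{-1/2}$ | cosine | orthogonal to $f$ | 0 |
| $\ell_1/n\asymp K^{-1/2}$ | cosine | partly aligned with $f$ | random |
| $K^{-1/2}\ll \ell_1/n\ll1$ | cosine | aligned with $f$ | 1 |
| $\ell_1/n\asymp1$ | inconsistent | aligned with $f$ | 1 |

Table 1: One factor plus independent Gaussian random walks. PCA in differences is consistent in every row.

At the threshold the law is explicit. For one random walk factor with $\ell_1/\theta\to c$,

$$\rho_1^2\xrightarrow{d}\frac{c^2\chi^2_k}{1+c^2\chi^2_k}. \tag{4}$$

With $k=c=1$, the limiting probability that $\rho_1>0.5$ is 0.56. At the dimensions of the FRED-MD panel in OW's Table 1, $(n,T)=(128,710)$, the value $\ell_1=\theta$ describes a factor that accounts for less than 9% of the variance of the differenced data.

The source of Theorem 2 is the identity

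$$D\hat F\operatorname{diag}(\lambda_1,\dots,\lambda_k)=T\,GH, \tag{5}$$

derived in Section 5.1. Differencing the level estimates performs one step of the power method on $G$, the very matrix whose eigenvectors are $\hat f$. The two sides of OW's comparison are therefore far from independent pieces of evidence. Even if the starting vectors $H$ are deterministic sine waves, one multiplication by $G$ turns them towards $\hat f$.

This is the principle of the randomized range finder of Halko et al. (2011), whose analysis also features a Frobenius norm and a small Gaussian matrix. Their starting vectors are drawn independently of the data. Ours are computed from the data, and we must rule out that they miss a direction of the factor space. Lemma 6(iii) does this.

**Remark.** Without A4, the check can be passed even when there are no factors. Take $\Lambda=0$, $\varepsilon_{it}=\xi_{it}+\xi_{i,t-1}$ and $n/T^6\to\infty$. The tridiagonal matrix $\mathbb EG/n$ has eigenvectors proportional to $Dv_j$ and eigenvalues $2+2\cos(\pi j/T)$. Also, $\|G-\mathbb EG\|_F/n=O_P(T/\sqrt n)=o_P(T^{-2})$, which is smaller than the leading eigenvalue gaps. Hence the leading eigenvectors of $G$ align with the $Dv_j$. So do the $D\hat F_j$, by (5) and OW's Theorem 1.

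## 3 Consequences

Two practical questions arise. Can the comparison of levels with differences be made reliable? And what does a researcher find after fitting a vector autoregression (VAR) to the spurious factors?

### 3.1 A cutoff that works

When the check fails to detect the problem, Theorem 2 shows that $(1-\rho_r^2)^{1/2}$ has exact order $\theta/\ell_r$. This is small, but with stationary idiosyncratic terms it would be smaller still. The two cases are separated by an observable quantity. Take $k=r$ and define

$$R=\frac{\mu_r}{\mu_{r+1}}\left(1-\rho_r^2\right)^{1/2}.$$

The first term is the eigenvalue ratio that Ahn and Horenstein (2013) use to count factors, computed from the differenced data.

**Theorem 3.** *Suppose that A1–A4 hold.*

*(i) If the first equation in (2) is replaced by $X_t=A\eta_t$, so that the idiosyncratic terms are stationary, then $\|P[\hat F]-P[MF]\|\xrightarrow{P}0$ and $R\le 1/2+o_P(1)$.*

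*(ii) Under (2), $R\xrightarrow{P}\infty$.*

In part (i), A4 still refers to $\varepsilon=XD'$. The theorem suggests distrusting the analysis in levels when $R>1$, that is, when

$$\rho_r^2<1-(\mu_{r+1}/\mu_r)^2 .$$

Both error probabilities of this rule vanish, for weak as well as pervasive factors. Bai and Ng (2004) distinguish the same two cases by unit root tests on accumulated residuals. The present rule needs no lag selection and no long-run variance estimate, and uses only quantities that OW's check already computes.

### 3.2 Autoregressions on spurious factors

**Proposition 4.** *Suppose that A1–A4 hold and $\ell_r/\theta\to\infty$.*

*(i) Let each component of $f_t$ be a causal autoregression of order less than $p$ in its innovations $\xi_{it}$. Take $k=r$ and fit a VAR($p$) with an intercept to $\hat F$ by least squares. Then all canonical correlations between the residuals and the factor innovations converge in probability to one.*

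*(ii) If $k>r$, the ratio of the $(r+1)$-th to the $r$-th eigenvalue of $(D\hat F)'D\hat F$ is $O_P(\theta^2/\ell_r^2)$.*

Thus the VAR recovers the space of the true shocks. The implied responses of the panel to those shocks lie in the span of $\hat\Lambda$, whereas the true responses lie in the span of $\Lambda$. If $\ell_1/\gamma\to0$, these spaces are asymptotically orthogonal by Theorem 1(ii). The estimated shocks may therefore agree well with outside evidence while the impulse responses are entirely wrong.

Part (ii) describes a second illusion. The $k$ components have comparable eigenvalues in levels, yet their differences have a nearly singular second moment matrix. The data appear to contain $k$ static factors driven by $r<k$ shocks.

## 4 Discussion and conclusion

For a European macroeconomic panel, OW report squared canonical correlations of 1.00, 1.00, 0.98, 0.70 and 0.14, and suggest that there may be three factors. Our results are compatible with this as a count of common shocks. They also show that such correlations do not validate the first three components in levels. Three sufficiently strong shocks produce three correlations near one even when the components are cosines.

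Our analysis has limits. It takes $r$ as known, and the factors as non-cointegrated and independent of the idiosyncratic terms. Theorem 3 gives a consistent decision rule, not a test of prescribed size. The numbers after (4) are evaluations of a limit formula, and we have not studied finite samples by simulation.

Within this model, agreement between levels and differences shows that the data contain common shocks. Whether the level estimates can be trusted depends on how small the remaining disagreement is relative to $\mu_{r+1}/\mu_r$.

## 5 Appendix

Below, $C$ and $c$ are positive constants that do not depend on $n$ or $T$. We write $a\asymp_P b$ if $a/b$ and $b/a$ are both $O_P(1)$. Inverses are taken on events whose probability tends to one.

### 5.1 Preliminaries

*Identities.* Let $u_1,\dots,u_{T-1}$ be the orthonormal basis of $\mathbb R^{T-1}$ with $u_{jt}=\sqrt{2/T}\sin(\pi jt/T)$. Direct calculation gives $Dv_j=2\sin(\pi j/2T)u_j$, which is a form of OW's Lemma 4. Define

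$$J=\sum_{j<T}d_ju_jv_j',\qquad d_j=\frac1{2T\sin(\pi j/2T)}\le\frac1{2j}.$$

Then $d_j\to1/(\pi j)$, $TJ'D=M$ and $TDJ'=I$. It follows that $H=J\hat F$ and $S=T^2J'GJ$. Applying $D$ to the equations $S\hat F_j=\lambda_j\hat F_j$ gives (5).

Put $\Pi=P[\Lambda]$. Splitting $YD'=\Lambda f'+\varepsilon$ by $\Pi$ and $I-\Pi$ gives

$$G=\tilde fL\tilde f'+G_0,\qquad \tilde f=f+\varepsilon'\Lambda L^{-1},\qquad G_0=\varepsilon'(I-\Pi)\varepsilon . \tag{6}$$

We use an elementary case of the Davis and Kahan (1970) bound. Let $C_1$ and $C_0$ be positive semidefinite, with $\operatorname{rank}C_1=r$. Let $e$ hold the first $r$ eigenvectors of $C_1+C_0$, and let $c_r$ be its $r$-th eigenvalue. Multiplying the eigenvalue equations by $I-P[C_1]$ yields

$$\|P[e]-P[C_1]\|\le\|(I-P[C_1])\,C_0\,P[e]\|/c_r\le\|C_0\|/c_r . \tag{7}$$

*Moments.* By A1, linear and quadratic forms in the innovations satisfy

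$$\mathbb E(a'\xi)^4\le C\|a\|^4,\qquad \operatorname{Var}(\xi'\mathcal A\xi)\le C\|\mathcal A\|_F^2 . \tag{8}$$

Suppose that the $i$-th entries of the vectors $a$ and $z$ are linear in the $i$-th innovation sequence only. Then (8) implies, for any deterministic matrix $\mathcal W$,

$$\operatorname{Var}(a'\mathcal Wz)\le C\|\mathcal W\|_F^2\max_i\operatorname{Var}(a_i)\max_i\operatorname{Var}(z_i). \tag{9}$$

Let $\eta=[\eta_1,\dots,\eta_{T-1}]$. Its $i$-th row is a linear image of its innovations under a map of norm at most $B$. Denote the covariance matrix of that row by $\Gamma_i$, and the variance and long-run variance of $\eta_{it}$ by $\nu_i$ and $\gamma_i$.

With $h=\lceil2B/b\rceil$, A2 gives $|\sum_{s<h}\psi_{is}|\ge b/2$. So some $|\psi_{is}|$ with $s<h$ is at least $b/(2h)$, and some $|\psi_{is}-\psi_{i,s-1}|$ is at least $b/(2h^2)$, where $\psi_{i,-1}=0$. Hence $\nu_i$ and $\operatorname{Var}(\eta_{i,t+1}-\eta_{it})$ are bounded away from zero. In particular,

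$$\gamma=\sum_iW_{ii}\gamma_i\asymp\operatorname{tr}W,\qquad \operatorname{tr}(\Sigma\Omega)=\sum_{i,j}W_{ij}^2\nu_i\gamma_j\asymp\|W\|_F^2 .$$

Since $\|W\|_F^2\le\|W\|\operatorname{tr}W$, A3 gives $\|W\|=o(\theta)$ and $\theta=o(\gamma)$.

Put $\Gamma=\mathbb E\varepsilon'\varepsilon=\sum_iW_{ii}\Gamma_i$, so that $\|\Gamma\|\le C\gamma$. For any deterministic unit vector $u$,

$$\mathbb E\|\varepsilon'\varepsilon u\|^2\le C(\gamma^2+T\|W\|_F^2)\le CT\theta^2,\qquad \mathbb E\|\Pi\varepsilon u\|^2\le C\|W\| . \tag{10}$$

The first bound applies (9) to each entry $\eta_t'W\eta u$. The second uses $\operatorname{Var}(\eta u)\le B^2I$ and $\operatorname{rank}\Pi=r$.

Now let $u$ be a fixed combination of finitely many $u_j$, extended by zeros to all integer dates. A shift by $s$ dates changes $u$ by at most $C|s|/T$ in norm. By A2, $\sum_s|s|\,|\operatorname{Cov}(\eta_{it},\eta_{i,t+s})|\le C$. Therefore, uniformly in $i$,

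$$\|\Gamma_iu-\gamma_iu\|\le C/T,\qquad \|\Gamma u-\gamma u\|\le C\gamma/T . \tag{11}$$

The first inequality also holds for the components of $f_t$.

*PCA in differences.* By (8), $f'f/T\xrightarrow{P}V>0$. By A4, $\|\tilde f-f\|\le\|\varepsilon\|\ell_r^{-1/2}=o_P(\sqrt T)$. Weyl's inequalities, (6) and (7) now give

$$\mu_r\asymp_PT\ell_r,\qquad \mu_{r+1}\le\|G_0\|\le\|\varepsilon\|^2, \tag{12}$$

$$\|P[\hat f]-P[\tilde f]\|=O_P\!\left(\frac{\|\varepsilon\|^2}{T\ell_r}\right)=o_P(1),\qquad \|P[\tilde f]-P[f]\|=o_P(1). \tag{13}$$

### 5.2 Proof of Theorem 1

Let $\mathcal H$ be the space of square-summable sequences. We identify a vector in the range of $M$ with its coordinates in the basis $v_1,\dots,v_{T-1}$, followed by zeros. Let $\mathcal K=\operatorname{diag}\{(\pi j)^{-2}\}$. Let $\mathcal B$ have $r$ columns in $\mathcal H$ and $j$-th row $z_j'/(\pi j)$, where the $z_j$ are independent $N(0,I_r)$. The columns of $\mathcal B$ are the Karhunen-Loève coefficients of independent demeaned Wiener processes.

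The next two lemmas are proved in Sections 5.4 and 5.5.

**Lemma 5.** *Under A1–A3:*

*(i) $\|J'G_0J/\gamma-J'J\|\xrightarrow{P}0$;*

*(ii) $\|G_0J\|_F=O_P(\sqrt T\theta)$ and $\|J'G_0^2J/(T\theta^2)-J'J\|\xrightarrow{P}0$;*

*(iii) $\|\varepsilon\|^2=o_P(T\theta)$.*

**Lemma 6.** *Let $Q$ be a deterministic positive semidefinite $r\times r$ matrix. Let $\varphi_1,\varphi_2,\dots$ be the eigenvectors of $\mathcal S=\mathcal K+\mathcal BQ\mathcal B'$, in order of decreasing eigenvalue. With probability one:*

*(i) all eigenvalues of $\mathcal S$ are simple;*

*(ii) no vector $\mathcal Ba$ with $a\ne0$ lies in the span of finitely many $\varphi_j$;*

*(iii) $\mathcal B'[\varphi_1,\dots,\varphi_r]$ is nonsingular.*

By A4, every subsequence has a further subsequence along which $L/\gamma$ converges to some $Q$. It suffices to argue along such a subsequence.

The $j$-th row of $J'f$ is $d_ju_j'f$. The coefficients of $u_j'f$ on the innovations are $O(T^{-1/2})$. By (11) and Lyapunov's theorem, any finite collection of the $f'u_j$ converges to the corresponding $z_j$. The rows beyond the $N$-th have expected squared norm at most $C/N$ in total. Thus

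$$J'f\xrightarrow{d}\mathcal B\ \text{ in }\mathcal H^r. \tag{14}$$

By (10) and A4, $\|J'(\tilde f-f)\|\le\|\Pi\varepsilon J\|_F\,\ell_r^{-1/2}=o_P(1)$. Also, $J'J\to\mathcal K$ in norm. So (6) and Lemma 5(i) give

$$S/(\gamma T^2)=\mathcal K+(J'f)Q(J'f)'+o_P(1).$$

Simple eigenvalues and their eigenprojectors are continuous in the operator norm. By Lemma 6(i), up to the signs of the eigenvectors,

$$(J'f,\hat F)\xrightarrow{d}(\mathcal B,\Phi),\qquad \Phi=[\varphi_1,\dots,\varphi_k], \tag{15}$$

jointly with the convergence of $\lambda_j/(\gamma T^2)$, $j\le k$, to the eigenvalues of $\mathcal S$, which are positive.

Since $MF=TJ'f$, the statistic $\tau$ converges in distribution to the largest canonical correlation between $\Phi$ and $\mathcal B$. By Lemma 6(ii), this is less than one almost surely. Part (i) follows.

In part (ii), $Q=0$ and $\mathcal S=\mathcal K$, which gives the first two claims. For the last, note that $\hat\Lambda'\hat\Lambda=\operatorname{diag}(\lambda_j)$ and $\hat\Lambda'\Pi\hat\Lambda=T^2H'\tilde fL\tilde f'H=O_P(T^2\ell_1)$. Hence $\|P[\hat\Lambda]\Pi\|^2=O_P(\ell_1/\gamma)$. □

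### 5.3 Proof of Theorem 2

Along a subsequence as above, (15) gives $H'H\xrightarrow{d}\Phi'\mathcal K\Phi>0$ and

$$Z\xrightarrow{d}\mathcal B'\Phi(\Phi'\mathcal K\Phi)^{-1}\Phi'\mathcal B . \tag{16}$$

The limit is nonsingular by Lemma 6(iii). Hence $(H'H)^{-1}$, $Z$ and $Z^{-1}$ are $O_P(1)$, and so

$$x_j\asymp_P\ell_j^2/\theta^2 . \tag{17}$$

If $Q=0$, the limit in (16) equals $\sum_{j\le k}z_jz_j'$. This proves (iii).

Put $\bar H=H(H'H)^{-1/2}$ and $U=\tilde f(\tilde f'\tilde f)^{-1/2}$, and define

$$E=\frac{G\bar H}{\sqrt T\theta},\qquad E_0=\frac{G_0\bar H}{\sqrt T\theta}.$$

By (5), $E$ and $D\hat F$ have the same column space. Lemma 5(ii) gives $E_0'E_0=I_k+o_P(1)$.

Since $f$ is independent of $G_0$, we have $\mathbb E(\|f'G_0J\|_F^2\mid G_0)\le C\|G_0J\|_F^2$. Hence $f'E_0=O_P(1)$. Together with $\|\tilde f-f\|=o_P(\sqrt T)$, this gives $U'E_0=o_P(1)$. By (6), $E=UE_1+E_2$, where $E_2=(I-UU')E_0$ and

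$$E_1=\theta^{-1}(\tilde f'\tilde f/T)^{1/2}L\,\tilde f'\bar H+o_P(1),\qquad E_2'E_2=I_k+o_P(1). \tag{18}$$

Woodbury's identity yields

$$I_r-U'P[E]U=I_r-E_1(E_1'E_1+E_2'E_2)^{-1}E_1'=\left(I_r+E_1(E_2'E_2)^{-1}E_1'\right)^{-1}.$$

The eigenvalues of the left side are the squared sines of the principal angles between $D\hat F$ and $\tilde f$.

We have $\tilde f'\tilde f/T=V+o_P(1)$ and $\tilde f'\bar H\bar H'\tilde f=Z+o_P(1)$. Because $V^{-1}$ and $Z^{-1}$ are $O_P(1)$, these errors change each singular value of the leading term of $E_1$ by a factor $1+o_P(1)$. So the $j$-th singular value of $E_1(E_2'E_2)^{-1/2}$ is $\sqrt{x_j}\,(1+o_P(1))+o_P(1)$. The sine of the $j$-th angle is therefore

$$(1+x_j)^{-1/2}(1+o_P(1)). \tag{19}$$

These sines are singular values of $(I-P[E])P[\tilde f]$. Replacing $\tilde f$ by $\hat f$ changes them by at most $\|P[\hat f]-P[\tilde f]\|$. By (13) and Lemma 5(iii), this is $o_P(\min\{1,\theta/\ell_r\})$, which is $o_P((1+x_r)^{-1/2})$ by (17). This proves (i).

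Part (ii) follows from (i) and (17). Its version for $f$ follows from (19) and the second part of (13). □

### 5.4 Proof of Lemma 5

By (10), $\|\Pi\varepsilon J\|_F^2=O_P(\|W\|)$ and $\|\Pi\varepsilon\|_F^2=O_P(T\|W\|)$. Hence $J'\varepsilon'\Pi\varepsilon J=o_P(\gamma)$ and $\|\varepsilon'\Pi\varepsilon J\|_F=o_P(\sqrt T\theta)$. We may therefore replace $G_0$ by $\varepsilon'\varepsilon$ in (i) and (ii).

*Part (i).* By (9),

$$\mathbb E\|J'(\varepsilon'\varepsilon-\Gamma)J\|_F^2\le C\|W\|_F^2\Big(\sum_jd_j^2\Big)^2=o(\gamma^2).$$

In the cosine basis, the $(i,j)$ entry of $J'(\Gamma/\gamma-I)J$ is bounded by $C/(ij)$, and it tends to zero by (11). Dominated convergence completes the proof.

*Part (ii).* The first claim follows from (10). The same bound shows that the terms of $J$ with $j>N$ contribute at most $CT\theta^2/N$ to $\mathbb E\|\varepsilon'\varepsilon J\|_F^2$. By polarization, it is then enough to prove

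$$\|\varepsilon'\varepsilon u\|^2/(T\theta^2)\xrightarrow{P}1$$

for each fixed unit combination $u$ of $u_1,\dots,u_N$.

Write $\varepsilon'\varepsilon u=\Gamma u+y$. By (11), $\|\Gamma u\|^2=\gamma^2(1+o(1))$. By (9), $y'\Gamma u=O_P(\gamma\|W\|_F)=o_P(T\theta^2)$. It remains to show that

$$\|y\|^2=T\operatorname{tr}(\Sigma\Omega)+o_P(T\|W\|_F^2). \tag{20}$$

The entry $y_t$ is the centered version of $\eta_t'Wz$, where $z=\eta u$. Partition the dates into consecutive blocks with lengths between $h=\lfloor\sqrt T\rfloor$ and $2h$. Fix a block $\mathcal I$. Call an innovation *near* if its date is in $\mathcal I$ or among the $h$ dates preceding $\mathcal I$.

Write $\eta_t=\eta_t^0+\eta_t^1$ and $z=z^0+z^1$, where the superscript 0 marks the contribution of the near innovations. For $t\in\mathcal I$, A2 and $\max_t|u_t|\le CT^{-1/2}$ give

$$\operatorname{Var}(\eta_{it}^1)\le B^2/h^2,\qquad \operatorname{Var}(z_i^0)\le Ch/T .$$

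Put $a=Wz^1$ and $y_t^*=a'\eta_t^0$. The vectors $a$ and $\eta_t^0$ are independent, so $y_t^*$ has mean zero. Thus $y_t-y_t^*$ is the centered version of $(\eta_t^1)'Wz^1+\eta_t'Wz^0$. By (9), summing over all blocks,

$$\mathbb E\|y-y^*\|^2\le CT(h^{-2}+h/T)\|W\|_F^2=o(T\|W\|_F^2). \tag{21}$$

Given $a$, the sum $\sum_{t\in\mathcal I}(y_t^*)^2$ is a quadratic form in the near innovations. Its matrix has rank at most $|\mathcal I|$ and norm at most $B^2\|a\|^2$. By (8), its conditional standard deviation is at most $C|\mathcal I|^{1/2}\|a\|^2$. Its conditional mean is $|\mathcal I|\left(\sum_i\nu_ia_i^2+O(h^{-2})\|a\|^2\right)$.

Next, $\mathbb E\|a\|^2\le C\|W\|_F^2$. By (11), $\operatorname{Var}(z_j^1)=\gamma_j+O(h/T)$, so $\sum_i\nu_ia_i^2$ has mean $\operatorname{tr}(\Sigma\Omega)+o(\|W\|_F^2)$. By (9) and A3, its standard deviation is at most $C\|W\|\|W\|_F=o(\|W\|_F^2)$. Therefore, uniformly over blocks,

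$$\mathbb E\Big|\sum_{t\in\mathcal I}(y_t^*)^2-|\mathcal I|\operatorname{tr}(\Sigma\Omega)\Big|=o(|\mathcal I|\,\|W\|_F^2).$$

Summing over blocks and using (21) gives (20).

*Part (iii).* Fix an integer $N$, and let $\check\varepsilon$ be the part of $\varepsilon$ due to lags above $N$. The corresponding filters have absolute sums at most $B/N$. The argument for (10), summed over a basis, gives

$$\mathbb E\|\check\varepsilon\|^2\le\mathbb E\|\check\varepsilon'\check\varepsilon\|_F\le CT\theta/N^2 .$$

Since $N$ is arbitrary, it suffices to treat a single lag $s$. We must show that $\|\Xi'W_s\Xi\|=o_P(T\theta)$. Here $\Xi$ is an $m\times(T-1)$ matrix of distinct innovations, and $W_s=\operatorname{diag}(\psi_{is})\,W\operatorname{diag}(\psi_{is})$.

By (8), the largest diagonal entry of $\Xi'W_s\Xi$ is at most $C\gamma+O_P(\sqrt T\|W\|_F)=O_P(\sqrt T\theta)$. Let $\mathcal O$ be the off-diagonal part. Conditioning on one column of $\Xi$ and using both bounds in (8) shows that its entries have fourth moments at most $C\|W\|_F^4$.

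In the expansion of $\operatorname{tr}\mathcal O^4$, a term with four distinct dates has expectation $\operatorname{tr}W_s^4$. There are at most $CT^3$ other terms, which we bound by Hölder's inequality. So

$$\mathbb E\|\mathcal O\|^4\le C\left(T^4\|W\|^2\|W\|_F^2+T^3\|W\|_F^4\right)=o(T^4\theta^4).\quad\square$$

### 5.5 Proof of Lemma 6

The law of $\mathcal B$ is invariant under multiplication on the right by an orthogonal matrix. We may thus take $Q$ diagonal, with exactly its first $q$ diagonal entries positive. Denote the columns of $\mathcal B$ by $\beta_1,\dots,\beta_r$.

*Part (i).* The operator $\mathcal K$ has simple eigenvalues. Add the terms $Q_{ii}\beta_i\beta_i'$ one at a time, and suppose that the operator before the $i$-th step has simple eigenvalues. It is independent of $\beta_i$, so almost surely none of its eigenvectors is orthogonal to $\beta_i$. A multiple eigenvalue after the step would have an eigenvector orthogonal to $\beta_i$. That vector would also be an eigenvector before the step, which is a contradiction.

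*Part (ii).* For each $N$, the vectors $\mathcal K^s\beta_i$ with $0\le s\le N$ and $i\le r$ are almost surely linearly independent. Indeed, the determinant of their first $r(N+1)$ coordinates is a polynomial in the entries of $\mathcal B$. It is not identically zero: when $\beta_i$ is the indicator of the $i$-th group of $N+1$ coordinates, it is a product of Vandermonde determinants.

Let $g=\mathcal Ba$ with $a\neq0$. By induction, $\mathcal S^sg-\mathcal K^sg$ is a combination of the $\mathcal K^l\beta_i$ with $l<s$. Hence $g,\mathcal Sg,\dots,\mathcal S^Ng$ are linearly independent, and $g$ lies in no $N$-dimensional invariant subspace.

*Part (iii).* Suppose first that $q\ge1$. Write $\mathcal S=\mathcal K+\mathcal Y\mathcal Y'$, where $\mathcal Y$ has columns $Q_{ii}^{1/2}\beta_i$, $i\le q$. Let $\mathcal U\subset\mathcal H^q$ be the open set of $y$ for which the $q$-th and $(q+1)$-th eigenvalues of $\mathcal K+yy'$ differ. By (i), $\mathcal Y\in\mathcal U$ almost surely. On $\mathcal U$, the projector $\mathcal P(y)$ on the first $q$ eigenvectors is continuously differentiable, by its contour integral representation.

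For $0\le j<q$, we show that $\mathcal Y$ almost surely avoids

$$\mathcal N_j=\{y\in\mathcal U:\operatorname{rank}\mathcal P(y)y=j\}.$$

Fix $y\in\mathcal N_j$. The singular value decomposition provides orthonormal $a_1,\dots,a_{j+1}$ in $\mathbb R^q$ and orthonormal $w_1,\dots,w_{j+1}$ in the range of $\mathcal P(y)$ such that $\mathcal P(y)ya_i=\sigma_iw_i$. Here $\sigma_1,\dots,\sigma_j>0$ and $\sigma_{j+1}=0$. The function

$$\delta(\tilde y)=\det\left[w_i'\,\mathcal P(\tilde y)\,\tilde y\,a_l\right]_{i,l\le j+1}$$

vanishes on $\mathcal N_j$.

Put $w=w_{j+1}$, $a=a_{j+1}$ and $g=ya$, so that $\mathcal P(y)g=0$. Along the line $y+twa'$, the derivative of $\mathcal K+yy'$ at $t=0$ is $wg'+gw'$. Let $(\kappa_i,\phi_i)$ be the eigenvalues and eigenvectors of $\mathcal K+yy'$. The first-order perturbation formula for $\mathcal P$ gives

$$\frac{d}{dt}\delta(y+twa')\Big|_{t=0}=\sigma_1\cdots\sigma_j\left(1+\sum_{i\le q<l}\frac{(w'\phi_i)^2(g'\phi_l)^2}{\kappa_i-\kappa_l}\right)>0 .$$

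So the gradient of $\delta$ at $y$ is nonzero. Its partial derivative in some coordinate then has a constant nonzero sign on a ball around $y$. Within that ball, each line parallel to this coordinate meets $\mathcal N_j$ at most once. The coordinates of $\mathcal Y$ are independent and have densities, so by Fubini's theorem this part of $\mathcal N_j$ has probability zero. Since $\mathcal H^q$ is separable, countably many such balls cover $\mathcal N_j$.

It follows that the first $q$ rows of $\mathcal B'[\varphi_1,\dots,\varphi_r]$ are almost surely linearly independent. Given $\beta_1,\dots,\beta_q$, the other $r-q$ rows are independent nondegenerate Gaussian vectors in $\mathbb R^r$. The matrix is therefore almost surely nonsingular. This last step also covers $q=0$. □

### 5.6 Proof of Theorem 3

*Part (ii).* By Theorem 2(i) and (17), $(1-\rho_r^2)^{1/2}\asymp_P\min\{1,\theta/\ell_r\}$. With (12), this gives

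$$R^{-1}=O_P\!\left(\frac{\|\varepsilon\|^2}{T\min\{\ell_r,\theta\}}\right).$$

The right side is $o_P(1)$ by A4 and Lemma 5(iii).

*Part (i).* Relations (5)–(7) and (12)–(14) remain valid, because they use only A4 and the assumptions on the factors.

We first bound the noise in levels. The first bound in (10), now applied to $X$, gives

$$\|X\|^2\le\|X'X\|_F=O_P(T\theta)=o_P(T\operatorname{tr}W).$$

The columns of $\varepsilon$ are now $A(\eta_{t+1}-\eta_t)$. By Section 5.1, $\mathbb E\|\varepsilon\|_F^2\ge cT\operatorname{tr}W$. By (8), $\operatorname{Var}\|\varepsilon\|_F^2\le CT\|W\|_F^2$. Also, $\mathbb E\|\Pi\varepsilon\|_F^2\le CT\|W\|$. Hence $\|G_0\|\ge\operatorname{tr}G_0/T\ge(c/2)\operatorname{tr}W$ with probability approaching one. Since $\varepsilon J=XM/T$,

$$\|J'G_0J\|\le\|\varepsilon J\|^2\le\|X\|^2/T^2=o_P(\|G_0\|/T)=o_P(\ell_r). \tag{22}$$

It follows that $J'\tilde f=J'f+o_P(1)$. By (14), the singular values of this matrix are $\asymp_P1$. Applying (7) to $S/T^2=J'\tilde fL\tilde f'J+J'G_0J$ gives $\|P[\hat F]-P[J'\tilde f]\|=o_P(1)$. This proves the consistency of $\hat F$. It also shows that $\tilde f'H=(J'\tilde f)'\hat F$ has an $O_P(1)$ inverse.

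By (5) and (6), $D\hat F$ has the same column space as $\tilde f+G_0H(\tilde f'H)^{-1}L^{-1}$. By (22),

$$\|G_0H\|^2\le\|G_0\|\,\|J'G_0J\|=o_P(\|G_0\|^2/T).$$

The singular values of $\tilde f$ are of order $\sqrt T$, and $\mu_r\asymp_PT\ell_r$. Therefore

$$\|P[D\hat F]-P[\tilde f]\|=o_P(\|G_0\|/\mu_r). \tag{23}$$

Next, the matrix $(I-P[\tilde f])G_0P[\tilde f]$ does not change if $\tfrac12\|G_0\|I$ is subtracted from $G_0$. As $G_0$ is positive semidefinite, its norm is thus at most $\|G_0\|/2$. By (7) and (13),

$$\|P[\hat f]-P[\tilde f]\|\le\left(\tfrac12+o_P(1)\right)\|G_0\|/\mu_r . \tag{24}$$

Finally, let $w$ be a leading unit eigenvector of $G_0$. It is independent of $f$, so $f'w=O_P(1)$ and $P[f]w=o_P(1)$. By (13), $\tilde w=(I-P[\hat f])w$ equals $w+o_P(1)$. Hence

$$\mu_{r+1}\ge\tilde w'G\tilde w\ge\tilde w'G_0\tilde w=(1+o_P(1))\|G_0\| . \tag{25}$$

Since $(1-\rho_r^2)^{1/2}=\|P[D\hat F]-P[\hat f]\|$, relations (23)–(25) give $R\le1/2+o_P(1)$. □

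### 5.7 Proof of Proposition 4

*Part (i).* By Theorem 2(ii), $P[D\hat F]f=f+o_P(\sqrt T)$. So a nonsingular linear transformation of the columns of $D\hat F$ equals $f+o_P(\sqrt T)$. Write the VAR in error correction form. Up to that transformation, its residuals come from regressing $f+o_P(\sqrt T)$ on its own $p-1$ lags, a constant, and the first lag of $\hat F$.

By (15), $\hat F$ is tight in $\mathcal H^r$. It is therefore approximated in probability, uniformly in $n$ and $T$, by its projection on $v_1,\dots,v_N$ for large $N$. Each $v_j$ has entries $O(T^{-1/2})$. Over the regression sample, it has $O_P(1)$ inner products with $f$ and its lags.

Consequently, the normalized constant and the lagged $\hat F$ have Gram matrix $I+o_P(1)$, and their inner products with $f$ and its lags are $o_P(\sqrt T)$. By (8), the lags of $f$ have a nonsingular limiting second moment matrix and are asymptotically orthogonal to the current innovations. The transformed residual matrix thus equals the matrix of factor innovations, with columns scaled by $\psi_{i0}\ne0$, plus $o_P(\sqrt T)$.

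*Part (ii).* By (5), $D\hat F$ is a scalar multiple of $E(H'H)^{1/2}\operatorname{diag}(\gamma T^2/\lambda_j)$. The $k\times k$ matrix multiplying $E$ and its inverse are $O_P(1)$. By (17) and (18), the $r$-th singular value of $E$ is $\asymp_P\ell_r/\theta$, while the $(r+1)$-th is at most $\|E_2\|=O_P(1)$. □
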